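\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cx}{\leq_{\textnormal{cx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defn}[theo]{Definition}
\newtheorem{pr}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ex}[theo]{Example}
\newtheorem*{theo*}{Theorem}

\title[Dimension-free convex domination for iterated convolutions]{Dimension-free convex domination by iterated convolutions of bounded product measures}
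\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\rho$ be a centered, compactly supported probability measure on $\R^p$ and let $\e>0$. We show that there is an integer $N=N(\rho,\e)$ with the following property. For every $d$, if the Laplace transform of a probability measure $\mu$ is everywhere at most that of $\nu=\rho^{\otimes d}$, then $\mu^{*n}$ is dominated by $\nu^{*\lceil(1+\e)n\rceil}$ in the convex order for all $n\geq N$. Laplace transforms thus give the exact asymptotic rate of domination by such a product, and the number of copies needed depends neither on $d$ nor on $\mu$. This fails when $\nu$ is a mixture of two products. For centered strongly log-concave $\nu$ we prove a version in which a small Gaussian factor replaces the extra copies. As an application we describe the closures of multiple-copy and catalytic convex domination by the infinite product $\rho^{\otimes\N}$.
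\end{abstract}
\maketitle

\section*{Introduction and notations}

Aubrun and Nechita \cite{an} proved that on the real line, strict inequalities between Laplace transforms, means and endpoints of supports force $\mu^{*n}$ to be stochastically dominated by $\nu^{*n}$ for large $n$. They also showed that the first such $n$ can be arbitrarily large, and they began a study of catalysis in infinite dimension. These questions are linked: a finite number of copies can work in infinite dimension only if it works for all finite-dimensional marginals at once. We prove a theorem with this uniformity for the convex order, the analogue of majorization for measures. The larger measure is a product of copies of a centered, compactly supported law, and the coordinates of the smaller one may be dependent in any way.

Section \ref{sec:cx} recalls the convex order and gives examples. Section \ref{sec:results} states the main result, Theorem \ref{th1}, and compares it with earlier work. The central estimate, an inequality between free energies, is in Section \ref{sec:free}. Section \ref{sec:geom} contains the geometric tools and Section \ref{sec:proofs} the proofs of the theorems. Section \ref{sec:inf} treats infinite products.

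We write $|\cdot|$ for the Euclidean norm on $\R^D$, $G$ for a standard Gaussian vector, and $\gamma_s$ for the law of $\sqrt s\,G$. For a probability measure $\mu$ we set
\[ \Lambda_\mu(\lambda)=\log\int e^{\ip\lambda x}d\mu(x),\qquad \Lambda^*_\mu(x)=\sup_\lambda\ \ip\lambda x-\Lambda_\mu(\lambda). \]
The tilt $\mu_\lambda$ has density $e^{\ip\lambda x-\Lambda_\mu(\lambda)}$ with respect to $\mu$. Throughout, $S_n$ and $W_n$ are sums of $n$ independent vectors of laws $\mu$ and $\nu$ respectively. Relative entropy is denoted by $\KL(\cdot|\cdot)$ and conditional mutual information by $I(\cdot\,;\cdot|\cdot)$. The letter $C$ stands for universal constants whose value may change.

\section{Convex domination}\label{sec:cx}

\begin{defn}
Let $\mu,\nu$ be probability measures on $\R^D$ with finite first moments. We write $\mu\cx\nu$ if $\int f\,d\mu\leq\int f\,d\nu$ for every convex $f:\R^D\to\R$. The same notation is used for random vectors.
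\end{defn}

\begin{theo*}[Strassen \cite{strassen}]
$X\cx Y$ if and only if $X$ and $Y$ can be coupled so that $\E[Y|X]=X$.
\end{theo*}

The order is preserved by linear maps, products, convolutions and mixtures, and $\mu\cx\mu*\nu$ if $\nu$ is centered. We shall test it with the following sets.

\begin{defn}
Let $\pi$ be a probability with full support on a finite set $A$, and let $Z$ be an integrable vector in $\R^D$. We denote by $K_\pi(Z)\subset(\R^D)^A$ the set of families $(\E[Z|\ba=a])_{a\in A}$ obtained from all couplings of $Z$ with a label $\ba$ of law $\pi$.
\end{defn}

A coupling is described by the functions $q_a(z)=\mathbf P(\ba=a|Z=z)$, which range over a convex, weak-$*$ compact subset of $L^\infty(\law Z)^A$. Hence $K_\pi(Z)$ is convex and compact. It contains $0$ if $Z$ is centered. Its support function is Fernique's functional $w_Z(\theta)=\max\E\ip{\theta_\ba}Z$, where $\theta\in(\R^D)^A$ and the maximum is over couplings. We drop the index $\pi$ when it is fixed. The next lemma is standard, see \cite{vh}.

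\begin{lemma}\label{lem:K}
$X\cx Y$ if and only if $K_\pi(X)\subset K_\pi(Y)$ for all $\pi$.
\end{lemma}

\begin{proof}
If $\E[Y|X]=X$ and $\ba$ is independent of $Y$ given $X$, then $\E[Y|\ba]=\E[X|\ba]$. Conversely, let $f=\max_a f_a$ be a finite maximum of affine functions and let $\ba$ be a maximizing index at $X$. Couple $Y$ with $\ba$ so that $\E[Y|\ba]=\E[X|\ba]$. Then $\E f(X)=\E f_\ba(Y)\leq\E f(Y)$. General convex functions follow by monotone convergence.
\end{proof}

In each of the following examples $\Lambda_\mu\leq\Lambda_\nu$. They show that a comparison of convolution powers needs some slack, that the number of copies must depend on $\nu$, and that uniformity in the dimension needs a structural assumption on $\nu$.

\begin{ex}\label{ex:slack}
Let $\mu$ be the law of a uniform sign and $\nu$ the law of the sum of two independent signs divided by $\sqrt2$. For every $n$, the measures $\mu^{*n}$ and $\nu^{*n}$ are distinct and have the same variance. By Strassen's theorem they are not comparable.
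\end{ex}

\begin{ex}\label{ex:rho}
Keep the same $\mu$, and for $0<u<1$ let $\nu=(1-u)\delta_0+\frac u2(\delta_{1/\sqrt u}+\delta_{-1/\sqrt u})$. Since $\E|S_n|\geq1$ and $\E|W_m|\leq m\sqrt u$, the relation $\mu^{*n}\cx\nu^{*m}$ requires $m\geq u^{-1/2}$.
\end{ex}

\begin{ex}\label{ex:mix}
Let $\nu$ be the average of $\delta_0$ and the uniform measure on $\{-1,1\}^d$, and let $\mu$ be the product of the marginals of $\nu$. We have $\Lambda_\mu\leq\Lambda_\nu$ because $\prod\frac{1+c_i}2\leq\frac{1+\prod c_i}2$ when all $c_i\geq1$. The expected largest coordinate of $S_n$ tends to $n$ as $d\to\infty$, while that of $W_m$ is at most $m/2$. So $\mu^{*n}\cx\nu^{*m}$ can hold for all $d$ only if $m\geq2n$.
\end{ex}

\section{Convex domination for iterated convolutions and Laplace transforms}\label{sec:results}

Testing on exponentials gives a necessary condition.

\begin{lemma}\label{lem:easy}
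If $\mu^{*n}\cx\nu^{*m}$, then $n\Lambda_\mu\leq m\Lambda_\nu$.
\end{lemma}

Our main result is a converse for product measures.

\begin{theo}\label{th1}
Let $\rho$ be a centered, compactly supported probability measure on $\R^p$ and let $\e>0$. There exists $N=N(\rho,\e)$ such that the following holds. Let $d\geq1$ and $\nu=\rho^{\otimes d}$, and let $\mu$ be a probability measure on $(\R^p)^d$ with $\Lambda_\mu\leq\Lambda_\nu$. Then for all $n\geq N$,
\begin{enumerate}
\item[(a)] $S_n\cx(1+\e)W_n$;
\item[(b)] $\mu^{*n}\cx\nu^{*\lceil(1+\e)n\rceil}$.
\end{enumerate}
\end{theo}

\begin{cor}\label{cor:rate}
Let $\nu=\rho^{\otimes d}$ be as above. Suppose that the least $r\geq0$ with $\Lambda_\mu\leq r\Lambda_\nu$ is at most $r_0$. Let $m_n$ be the least $m$ such that $\mu^{*n}\cx\nu^{*m}$. Then, for every $\e>0$,
\[ r\leq m_n/n\leq r+\e\qquad\text{for all } n\geq N(\rho,r_0,\e). \]
\end{cor}

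Two lines of work lead to this statement. The first starts with \cite{an}. Fritz \cite{fritz} extended the theorem of that paper to stochastic orders given by cones with an order unit, on $\R^D$ and on topological abelian groups. Counterparts for majorization and for statistical experiments are in \cite{jensen,mpst,ffht}. These results identify exact asymptotic conditions, but the number of copies depends on the pair being compared.

The second line gives comparisons which are uniform in the dimension and lose a constant factor. It starts with Talagrand's majorizing measure theorem \cite{tal}. We shall use the following form, due to van Handel \cite{vh} and based on work of Liu \cite{liu}; see also \cite{st}.

\begin{theo*}[Subgaussian comparison]
There is a universal constant $C_0\geq1$ such that $X\cx C_0\alpha G$ whenever $\E e^{\ip\lambda X}\leq e^{\alpha^2|\lambda|^2}$ for all $\lambda$.
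\end{theo*}

For random signs, the role of the majorizing measure theorem is played by the theorem of Bednorz and Lata\l a \cite{bl}. Recent convex-order comparisons with non-Gaussian vectors, again up to constants, appear in \cite{hww,rad}. For a single copy some loss is unavoidable, already on the line \cite{zhang}.

Theorem \ref{th1} has both the exact rate and the uniformity. It is not a Gaussian approximation result. When $d$ is much larger than exponential in $n$, some coordinates of $W_n$ take nearly extreme values, so that the whole function $\Lambda_\rho$ matters.

We derive Theorem \ref{th1} from a statement about a wider class of measures, defined through Maurey's convex property $(\tau)$ \cite{maurey}. Set $Q_cf(x)=\inf_y\,f(y)+|x-y|^2/(4c)$.

\begin{defn}
A centered probability measure $\nu$ with $\Lambda_\nu$ everywhere finite is \emph{$c$-regular} if, for every $\lambda$ and every convex Lipschitz function $f$,
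\[ \int e^{Q_cf}d\nu_\lambda\int e^{-f}d\nu_\lambda\leq1 . \]
\end{defn}

Maurey proved this inequality with $c=1$ for every measure whose support has diameter at most $1$, and showed that it is stable under products. So centered measures with such supports are $1$-regular, and products of $c$-regular measures are $c$-regular. A centered measure with density $e^{-V}$, where $V-|\cdot|^2/2$ is convex, is also $1$-regular: apply the Pr\'ekopa--Leindler inequality to $e^{Q_1f-V}$, $e^{-f-V}$ and $e^{-V}$, and likewise for the tilts. Finally, the image of a $c$-regular measure by a linear map $M$ is $c\|M\|^2$-regular, since $Q_c(f\circ M)\geq(Q_{c\|M\|^2}f)\circ M$.

\begin{theo}\label{th2}
Let $\nu$ be a $1$-regular measure on $\R^D$, let $\Lambda_\mu\leq\Lambda_\nu$ and let $0<\delta\leq1$. Then
\[ \mu^{*n}\cx\nu^{*n}*\gamma_{\delta^2n}\qquad\text{for all } n\geq\exp\exp(C/\delta^3). \]
\end{theo}

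If $\gamma_c\cx\nu$ for some $c>0$, the Gaussian factor can be traded for $\lceil\delta^2n/c\rceil$ more copies of $\nu$. A compactly supported measure dominates no such Gaussian, so Theorem \ref{th1} needs a further argument. We do not know the optimal size of $n$ in either theorem.

\section{Free energies of iterated convolutions}\label{sec:free}

\begin{lemma}\label{lem:reg}
Let $\omega$ be $c$-regular.
\begin{enumerate}
\item[(a)] If $f$ is convex and $L$-Lipschitz, then $\int e^{t(f-\int fd\omega)}d\omega\leq e^{cL^2t^2}$ for all $t\in\R$.
\item[(b)] If $h$ is smooth, convex and Lipschitz and $\sigma=e^h\omega_\lambda$ is a probability measure, then $\KL(\sigma|\omega_\lambda)\leq4c\int|\nabla h|^2d\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Q_cf\geq f-cL^2$, we have $\int e^fd\omega\int e^{-f}d\omega\leq e^{cL^2}$. Jensen's inequality on either factor and scaling give (a). For (b), convexity gives $Q_c(2h)\geq2h-4c|\nabla h|^2$, and $\int e^{-2h}d\omega_\lambda\geq1$ by Jensen's inequality. Thus $\int\exp(2h-4c|\nabla h|^2)d\omega_\lambda\leq1$. The variational formula for entropy yields
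\[ \int(2h-4c|\nabla h|^2)d\sigma\leq\KL(\sigma|\omega_\lambda)=\int h\,d\sigma.\qedhere \]
\end{proof}

In this section $\nu$ is $1$-regular and $\Lambda_\mu\leq\Lambda_\nu$. In particular $\mu$ is centered and $\Lambda_\mu(\lambda)\leq|\lambda|^2$. We consider a \emph{free energy}
\[ g(y)=\log\sum_{a\in A}e^{\ip{\theta_a}y+b_a},\qquad A\text{ finite},\quad|\theta_a|\leq L,\quad b_a\in\R. \]
By Jensen's inequality, $\E g(S_n)$ and $\E g(W_n)$ both lie between $g(0)$ and $g(0)+nL^2$. We show that they are ordered up to a vanishing fraction of this range.

\begin{pr}\label{pr:free}
For $n\geq2$, we have $\E g(S_n)\leq\E g(W_n)+\eta_nnL^2$, where $\eta_n=C(\log n)^{-1/8}$.
\end{pr}

As in Lindeberg's method, we replace the summands progressively. We do so by blocks, and the new summands are drawn from a tilt chosen according to a Gibbs label. The main task is to show that the new block is nearly untilted once the label is forgotten. The interpolation used for this is in the spirit of those of spin glass theory and Bayesian inference \cite{gt,bm}.

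Fix $0<s\leq1$, and put $\omega=\nu*\gamma_s$ and $\Lambda=\Lambda_\omega$. The measure $\omega$ is $2$-regular, so $\Lambda(\lambda)\leq2|\lambda|^2$. Moreover $\nabla^2\Lambda\geq s\Id$. Hence $\Lambda^*$ is finite and smooth, and
\begin{equation}\label{eq:star}
\frac{|x|^2}8\leq\Lambda^*(x)\leq\frac{|x|^2}{2s},\qquad|\nabla\Lambda^*(x)|\leq\frac{|x|}s .
\end{equation}
For $\xi=\nabla\Lambda^*(x)$, the tilt $\omega_\xi$ has mean $x$ and $\KL(\omega_\xi|\omega)=\Lambda^*(x)$. On the other hand, any probability measure $\sigma$ with mean $x$ satisfies $\KL(\sigma|\mu)\geq\Lambda^*_\mu(x)\geq\Lambda^*(x)$. Therefore, if $X$ has law $\mu$ and is independent of a $\sigma$-field $\F$, then for every random variable $U$,
\begin{equation}\label{eq:info}
I(X;U|\F)\geq\E\Lambda^*(\E[X|\F,U]).
\end{equation}

\begin{lemma}\label{lem:block}
Let $\ell\geq3$ and $m\geq\ell^2$ be integers and let $Z$ be an integrable vector. There is an integer $k\in[\ell,\ell^2]$ such that
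\[ \E g(Z+S_m)\leq\E g(Z+S_{m-k}+V)+CkL^2s^{-1}(\log\ell)^{-1/4}, \]
where $V$ has law $\omega^{*k}$ and the terms of each sum are independent.
\end{lemma}

\begin{proof}
Let $P_y(a)=\exp(\ip{\theta_a}y+b_a-g(y))$. For every probability $q$ on $A$, the Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
g(y+z)-g(y)\geq\sum_aq_a\ip{\theta_a}z-\KL(q|P_y),\quad\text{with equality for }q=P_{y+z}.
\end{equation}
Write $S_m=X_1+\dots+X_m$, draw a label $\ba$ from $P_{Z+S_m}$, and set $\theta=\theta_\ba$. For $0\leq i\leq m$, let $\F_i$ be generated by $Z,X_{i+1},\dots,X_m$. For $i\geq1$ put
\[ x_i=\E[X_i|\ba,\F_i],\qquad\varphi_i=\E|x_i|^2. \]
By symmetry, $x_i=\E[X_j|\ba,\F_i]$ for every $j\leq i$. So for $i\leq k$ we have $x_k=\E[x_i|\ba,\F_k]$ and $\E|x_i-x_k|^2=\varphi_i-\varphi_k$.

\smallskip\noindent\emph{Step 1: choice of the block.}
Use the equality in \eqref{eq:gibbs} with $z=X_1$ and $y=Z+S_m-X_1$. Since $\E g(y+z)\geq\E g(y)$, we get from \eqref{eq:star} and \eqref{eq:info}
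\[ \varphi_1/8\leq I(X_1;\ba|\F_1)\leq\E\KL(P_{y+z}|P_y)\leq\E\ip\theta{x_1}\leq L\sqrt{\varphi_1}. \]
Thus $\varphi_i\leq\varphi_1\leq64L^2$ for all $i$. Let $\bar\varphi_k$ be the average of $\varphi_1,\dots,\varphi_k$. Then $\bar\varphi_{k-1}-\bar\varphi_k=(\bar\varphi_k-\varphi_k)/(k-1)$. Summing over $\ell\leq k\leq\ell^2$, we find $k$ in this range with
\begin{equation}\label{eq:flat}
\frac1k\sum_{i=1}^k\E|x_i-x_k|^2=\bar\varphi_k-\varphi_k\leq\frac{64L^2}{\log\ell}.
\end{equation}
Set $x=x_k$, $\xi=\nabla\Lambda^*(x)$ and $R=Z+X_{k+1}+\dots+X_m$. Conditionally on $(\ba,\F_0)$, let $Y_1,\dots,Y_k$ be independent with law $\omega_\xi$. This conditional law depends only on $(\ba,\F_k)$.

\smallskip\noindent\emph{Step 2: the tilted block has larger free energy.}
Put $J=\E\KL(\law(\ba|\F_k)|P_R)$. The equality in \eqref{eq:gibbs} gives
\[ \E g(Z+S_m)-\E g(R)=k\E\ip\theta x-I(\ba;X_1,\dots,X_k|\F_k)-J. \]
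The inequality in \eqref{eq:gibbs}, with $q=\law(\ba|\F_k,Y_1,\dots,Y_k)$, gives
\[ \E g(R+Y_1+\dots+Y_k)-\E g(R)\geq k\E\ip\theta x-I(\ba;Y_1,\dots,Y_k|\F_k)-J. \]
By the chain rule, \eqref{eq:info} and Jensen's inequality, the first mutual information is at least $\sum_{i\leq k}\E\Lambda^*(x_i)\geq k\E\Lambda^*(x)$. The second is at most $\E\KL(\omega_\xi^{\otimes k}|\omega^{\otimes k})=k\E\Lambda^*(x)$. Hence
\begin{equation}\label{eq:planted}
\E g(Z+S_m)\leq\E g(R+Y_1+\dots+Y_k).
\end{equation}

\smallskip\noindent\emph{Step 3: forgetting the label.}
For $0\leq i,j\leq k$, let $\F_{j,i}$ be generated by $\F_i$ and $Y_1,\dots,Y_j$. Let $\hat x_{j,i}$ and $\hat\xi_{j,i}$ be the conditional expectations of $x$ and $\xi$ given $\F_{j,i}$. Define
\[ \Phi(j,i)=\E\KL\big(\law(Y_1,\dots,Y_j|\F_i)\,\big|\,\omega^{\otimes j}\big),\qquad\Phi(0,i)=0. \]
We want to bound $\Phi(k,k)$. Fix $j<k$ and $i\geq1$, and write $\hat x,\hat\xi$ for $\hat x_{j,i},\hat\xi_{j,i}$.

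The law $\sigma$ of $Y_{j+1}$ given $\F_{j,i}$ is a mixture of tilts of $\omega$, indexed by the finitely many values of $\ba$, and its mean is $\hat x$. By the chain rule and convexity of entropy,
\begin{equation}\label{eq:crude}
\Phi(j+1,i)-\Phi(j,i)=\E\KL(\sigma|\omega)\leq\E\Lambda^*(x)\leq32L^2/s .
\end{equation}
In particular $\Phi$ is finite. For a finer bound, write
\[ \KL(\sigma|\omega)=\ip{\hat\xi}{\hat x}-\Lambda(\hat\xi)+\KL(\sigma|\omega_{\hat\xi})\leq\Lambda^*(\hat x)+\KL(\sigma|\omega_{\hat\xi}). \]
The function $h=\log(d\sigma/d\omega_{\hat\xi})$ is the logarithm of a finite sum of exponentials of affine functions, so it is smooth, convex and Lipschitz. By Bayes' formula, $\nabla h(Y_{j+1})=\hat\xi_{j+1,i}-\hat\xi_{j,i}$. Lemma \ref{lem:reg}(b) now gives
\begin{equation}\label{eq:addY}
\Phi(j+1,i)-\Phi(j,i)\leq\E\Lambda^*(\hat x)+8\Delta(j,i),\qquad\Delta(j,i)=\E|\hat\xi_{j+1,i}-\hat\xi_{j,i}|^2.
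\end{equation}

Revealing $X_i$ instead of $Y_{j+1}$ increases $\Phi$ by nearly as much, or more. Indeed, $\Phi(j,i-1)-\Phi(j,i)=I(X_i;Y_1,\dots,Y_j|\F_i)$. The $Y$'s are independent of $X_i$ given $(\ba,\F_i)$, so $\E[X_i|\F_{j,i}]=\E[x_i|\F_{j,i}]$. Using \eqref{eq:info}, the tangent plane of $\Lambda^*$ at $\hat x$, and \eqref{eq:star}, we obtain
\begin{equation}\label{eq:addX}
\Phi(j,i-1)-\Phi(j,i)\geq\E\Lambda^*(\hat x)-\beta_i,\qquad\beta_i=\frac{8L}s\big(\E|x_i-x|^2\big)^{1/2}.
\end{equation}
The main terms of \eqref{eq:addY} and \eqref{eq:addX} are equal. Therefore
\[ \Phi(j+1,i)\leq\Phi(j,i-1)+8\Delta(j,i)+\beta_i . \]
Iterating along a diagonal, we get for $1\leq u\leq k$
\[ \Phi(u,k)\leq8\sum_{l=0}^{u-1}\Delta(u-1-l,k-l)+\sum_{i=1}^k\beta_i . \]
Different values of $u$ involve disjoint sets of pairs $(j,i)$. By orthogonality of martingale increments, the sum of all the $\Delta(j,i)$ is at most $k\E|\xi|^2\leq64kL^2/s^2$. So for one of the $\lceil\sqrt k\rceil$ largest values of $u$, the first term is at most $C\sqrt kL^2/s^2$. By \eqref{eq:flat}, the second is at most $64kL^2/(s\sqrt{\log\ell})$. We pass from $u$ to $k$ with \eqref{eq:crude}. Since $k\geq\ell$, we conclude that
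\begin{equation}\label{eq:Phi}
\Phi(k,k)\leq CkL^2s^{-2}(\log\ell)^{-1/2}.
\end{equation}

\smallskip\noindent\emph{Step 4: removing the tilt.}
The measure $\omega^{*k}$ is $2k$-regular, and $g$ is convex and $L$-Lipschitz. Apply the variational formula for entropy and Lemma \ref{lem:reg}(a) conditionally on $\F_k$. For every $t>0$ this gives
\[ \E g(R+Y_1+\dots+Y_k)-\E g(R+V)\leq\Phi(k,k)/t+2kL^2t. \]
The infimum of the right side is $2L\sqrt{2k\Phi(k,k)}$. Together with \eqref{eq:planted} and \eqref{eq:Phi}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:free}]
We may assume $n\geq81$. Take $\ell=\lfloor n^{1/4}\rfloor$ and $s=(\log\ell)^{-1/8}$. Starting from $Z=0$, apply Lemma \ref{lem:block} repeatedly, absorbing each $V$ into $Z$, until fewer than $\ell^2$ summands of law $\mu$ remain. The total error is at most $CnL^2(\log\ell)^{-1/8}$. By Jensen's inequality, deleting the remaining summands costs at most $\sqrt nL^2$, and deleting the Gaussian parts of the $V$'s costs at most $nsL^2/2$. We are left with $\E g(W_{n'})$ for some $n'\leq n$, which is at most $\E g(W_n)$.
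\end{proof}

\section{Geometry of the sets $K_\pi$}\label{sec:geom}

A free energy sees a set of linear forms at a single scale. We now combine the scales by a chaining argument in which the main term keeps the coefficient $1$. For a finite set $T$, let $H(r)$ be the logarithm of the smallest size of an $r$-net of $T$ contained in $T$.

\begin{lemma}\label{lem:chain}
Let $\nu$ be $1$-regular, $\Lambda_\mu\leq\Lambda_\nu$ and $n\geq C$. Put $S=S_n/\sqrt n$ and $W=W_n/\sqrt n$. For every finite $T\subset\R^D$,
\[ \E\max_{t\in T}\ip tS\leq\E\max_{t\in T}\ip tW+\frac C{\log\log n}\int_0^\infty\sqrt{H(r)}\,dr. \]
\end{lemma}

\begin{proof}
Let $(t_a)_{a\in A}$ be a finite family with $|t_a|\leq r$, and let $b_a\in\R$. Apply Proposition \ref{pr:free} with slopes $\beta t_a/\sqrt n$ and constants $\beta b_a$, and divide by $\beta>0$. Replacing the free energies by maxima, we get a total error $\eta_n\beta r^2+\beta^{-1}\log|A|$. Optimizing in $\beta$,
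\begin{equation}\label{eq:one}
\E\max_a\,(\ip{t_a}S+b_a)\leq\E\max_a\,(\ip{t_a}W+b_a)+2r\sqrt{\eta_n\log|A|}.
\end{equation}

Assume $T$ has diameter $\Delta>0$. Let $q=\eta_n^{-1/2}\geq2$, $r_0\in[\Delta,q\Delta]$ and $r_j=r_0q^{-j}$. Choose minimal $r_j$-nets $T_j$, so that $T_0=\{t_0\}$ and $T_J=T$ for some $J$. Give each $v\in T_{j+1}$ a parent $v^-\in T_j$ with $|v-v^-|\leq r_j$, and discard the nodes with no descendant in $T_J$. Set $V_J=0$ and, recursively for $u\in T_j$,
\[ M_{j,u}=\max_{v\in T_{j+1},\,v^-=u}\big(\ip{v-u}W+V_{j+1}(v)\big),\qquad V_j(u)=\E M_{j,u}. \]
The law of $W$ is $1$-regular and $M_{j,u}$ is a convex $r_j$-Lipschitz function of $W$. By Lemma \ref{lem:reg}(a), for either choice of sign,
\begin{equation}\label{eq:fluct}
\E\max_{u\in T_j}\pm\big(M_{j,u}-V_j(u)\big)\leq2r_j\sqrt{H(r_j)}.
\end{equation}
Along any branch $t_0,\dots,t_J$ we have the identity
\[ \ip{t_J-t_0}y=V_0(t_0)+\sum_{j<J}\big(\ip{t_{j+1}-t_j}y+V_{j+1}(t_{j+1})-V_j(t_j)\big). \]
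For $y=S$, bound each term by its maximum over $t_{j+1}\in T_{j+1}$, then use \eqref{eq:one} and \eqref{eq:fluct}. Since $r_j\sqrt{\eta_n}=r_{j+1}$,
\[ \E\max_T\ip tS\leq V_0(t_0)+4\sum_{j\geq0}r_j\sqrt{H(r_j)}. \]
For $y=W$, follow the branch which realizes $M_{j,t_j}$ at every step. By \eqref{eq:fluct},
\[ \E\max_T\ip tW\geq V_0(t_0)-2\sum_{j\geq0}r_j\sqrt{H(r_j)}. \]
Subtract these inequalities and average over $\log r_0$, uniformly in its range. The average of the sum is $(\log q)^{-1}\int_0^\infty\sqrt{H(r)}\,dr$.
\end{proof}

The entropy integral is removed by Liu's tensorization argument \cite{liu}.

\begin{pr}\label{pr:incl}
Under the hypotheses of Lemma \ref{lem:chain}, for every $\pi$,
\[ K(S_n)\subset K(W_n)+\frac{C\sqrt n}{\log\log n}K(G). \]
\end{pr}

\begin{proof}
We compare support functions at $\theta\in(\R^D)^A$. They are continuous in $\pi$ \cite[Lemma 4.1]{vh}, so we may take $\pi$ rational. For $M$ a multiple of its denominators, let $T_M$ be the set of vectors $(\theta_{a_1},\dots,\theta_{a_M})$ in which each index $a$ occurs $M\pi_a$ times. Liu's principle \cite[Proposition 3.1]{vh} states that for independent copies $Z^1,Z^2,\dots$ of an integrable vector $Z$,
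\[ w_Z(\theta)=\lim_{M\to\infty}\frac1M\,\E\max_{t\in T_M}\ip t{(Z^1,\dots,Z^M)}. \]
Permutations of the $M$ blocks are orthogonal maps acting transitively on $T_M$. For such a set, Fernique's theorem \cite[Theorem 2.1]{vh} bounds $\int_0^\infty\sqrt{H(r)}\,dr$ by $C\E\max_{T_M}\ip tG$. Apply Lemma \ref{lem:chain} to $\mu^{\otimes M}$, $\nu^{\otimes M}$ and $T_M$, divide by $M$, and let $M\to\infty$.
\end{proof}

The next two lemmas will remove the Gaussian term. The first uses an idea of Hua, Song and Tudose \cite{hst}: entropic couplings with a log-concave measure have log-concave conditional laws.

\begin{lemma}\label{lem:conc}
Let $Z$ have a density $e^{-V}$, with $V$ smooth and $\nabla^2V\geq v^{-1}\Id$. Every $r\in K(Z)$ is realized by a coupling in which $\Cov(Z|\ba=a)\leq v\Id$ for all $a$.
\end{lemma}

\begin{proof}
For $t>0$, minimize over the affine functions $f_a=\ip{\theta_a}\cdot+b_a$ the quantity
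\[ \E\log\sum_a\pi_ae^{f_a(Z)}-\sum_a\pi_af_a(r_a)+\frac t2\sum_a\pi_a(|\theta_a|^2+b_a^2). \]
A coupling realizing $r$ shows that the first two terms together are at least $\sum\pi_a\log\pi_a$. The value at $0$ is $0$. So a minimizer exists, and it satisfies $t\theta_a\to0$ and $tb_a\to0$ as $t\to0$. With $q_a=\pi_ae^{f_a}/\sum_b\pi_be^{f_b}$, the first-order conditions read
\[ \E q_a(Z)=\pi_a(1-tb_a),\qquad\E Zq_a(Z)=\pi_a(r_a-t\theta_a). \]
Each $q_a$ is log-concave. By the Brascamp--Lieb inequality, the probability density proportional to $q_ae^{-V}$ has covariance at most $v\Id$. Since $|Z|^2$ is integrable, any weak-$*$ limit point of $(q_a)$ as $t\to0$ gives the desired coupling.
\end{proof}

The second is a dual form of the Bednorz--Lata\l a theorem \cite{bl}, and we include a proof. We write $\|e\|_\infty$ for the largest absolute value of a coordinate of the vectors $e_a$, and $B_n$ for a sum of $n$ independent uniform vectors of $\{-1,1\}^D$.

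\begin{lemma}\label{lem:BL}
If $e\in\sqrt n\,K(G)$ and $\|e\|_\infty\leq n$, then $e\in C\,K(B_n)$.
\end{lemma}

\begin{proof}
Let $u\geq2$ be a constant to be fixed, and let $\mathcal K=\{e\in K(G):\|e\|_\infty\leq u\}$. Split $G=G'+G''$, where $G'_j=G_j1_{\{|G_j|\leq2u\}}$. Realize $e\in\mathcal K$ by the coupling of Lemma \ref{lem:conc}, and put $e''_a=\E[G''|\ba=a]$. Since $|G''_j|\leq2|G_j-e_{a,j}|^2/u$, we have $\|e''\|_\infty\leq2/u$.

Let $\lambda\in\R^D$. Use this bound on the coordinates where $|\lambda_j|>1$, and Jensen's inequality on the others:
\[ \E e^{\ip\lambda{e''_\ba}}\leq\prod_{|\lambda_j|>1}e^{2\lambda_j^2/u}\prod_{|\lambda_j|\leq1}\E e^{\lambda_jG''_j}\leq e^{\alpha^2|\lambda|^2},\qquad\alpha^2=\max\Big(\frac2u,\ \E(G_1'')^2e^{|G_1''|}\Big). \]
Fix $u$ so large that $C_0\alpha\leq1/2$. The subgaussian comparison theorem and Lemma \ref{lem:K} give $e''\in\frac12K(G)$, and so $e''\in\frac12\mathcal K$. Thus $\mathcal K\subset K(G')+\frac12\mathcal K$. Comparing support functions, $\mathcal K\subset2K(G')$. The coordinates of $G'$ are independent, centered and bounded by $2u$, so $G'\cx2uB_1$. Hence $\mathcal K\subset4uK(B_1)$, which proves the lemma for $n=1$ in every dimension.

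For general $n$, write $\sqrt nG=G^1+\dots+G^n$ with independent standard Gaussian vectors, drawn independently of $\ba$ given $G$. Then $\E[G^l|\ba]=e_\ba/n$ for each $l$. Apply the case $n=1$ to $(e/n,\dots,e/n)$ in $\R^{nD}$ and add up the $n$ blocks.
\end{proof}

\section{Proof of the theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $Z=W_n+\delta\sqrt nG$, with independent terms. Put $m=\lfloor\delta^2n/(4C_0^2)\rfloor$ and $\kappa=m/(n+m)$. For $n$ in the stated range, $\kappa\geq\delta^2/C$. Let $W'_m$ have law $\nu^{*m}$ and be independent of $W_n$. The subgaussian comparison theorem gives $2W'_m\cx\delta\sqrt nG$. By symmetry, the conditional expectation of $W_n+2W'_m$ given $W_n+W_m'$ is $(1+\kappa)(W_n+W'_m)$. Hence $(1+\kappa)W_n\cx Z$. Also $\delta\sqrt nG\cx Z$. Since $K(Z)$ is convex,
\[ K(W_n)+\frac{\kappa\delta\sqrt n}{1+\kappa}K(G)\subset K(Z). \]
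When $\log\log n\geq C/\delta^3$, the left side contains $K(S_n)$ by Proposition \ref{pr:incl}. This holds for every $\pi$, and Lemma \ref{lem:K} concludes.
\end{proof}

To apply Lemma \ref{lem:conc} to this vector $Z$, we need it to be strongly log-concave. For products this becomes true when $n$ is large, even if $\rho$ is discrete.

\begin{lemma}\label{lem:smooth}
Let $\rho$ be supported in the unit ball of $\R^p$, let $\Omega$ be the convex hull of its support, and let $0<\kappa\leq1$. There is $\delta\in(0,\kappa]$ such that the following holds for all large $n$. Let $W$ and $\Gamma$ be independent, with laws $\rho^{*n}$ and $\gamma_{\delta^2n}$. Let $e^{-V}$ be the density of $W+\Gamma$, and put $h(z)=\E[\Gamma|W+\Gamma=z]$. Then $\nabla^2V\geq(3n)^{-1}\Id$, the map $h$ is $1$-Lipschitz, and $|h|\leq3\kappa n$ on $n\Omega$.
\end{lemma}

\begin{proof}
By compactness there is $M\geq1$ such that every ball of radius $\kappa$ centered in $\supp\rho$ has mass at least $e^{-M}$. Take $\delta=\kappa/\sqrt M$. Differentiating the density gives
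\begin{equation}\label{eq:hess}
h=\delta^2n\nabla V,\qquad\nabla^2V(z)=\frac{\Id}{\delta^2n}-\frac{\Cov(W|W+\Gamma=z)}{\delta^4n^2}.
\end{equation}
Given $z$, let $\lambda$ be the unique solution of $\nabla\Lambda_\rho(\lambda)+\delta^2\lambda=z/n$, and put $U=(W-n\nabla\Lambda_\rho(\lambda))/\sqrt n$. Expanding the square in the Gaussian density shows that the law of $U$ given $W+\Gamma=z$ is proportional to $e^{-|u|^2/(2\delta^2)}\sigma(du)$. Here $\sigma$ is the law of the centered sum of $n$ independent vectors of law $\rho_\lambda$, divided by $\sqrt n$.

These centered vectors are bounded by $2$ and have covariance $\Sigma\leq\Id$. By Lindeberg's argument, the $\sigma$-integral of a fixed function with bounded third derivatives differs from its $N(0,\Sigma)$-integral by $O(n^{-1/2})$, uniformly in $\lambda$. We apply this to $e^{-|u|^2/(2\delta^2)}$ multiplied by monomials of degree at most $2$. The Gaussian measure weighted in this way has mass at least $(1+\delta^{-2})^{-p/2}$. After normalization, it has mean $0$ and covariance $\delta^2\Sigma(\Sigma+\delta^2\Id)^{-1}\leq\frac{\delta^2}{1+\delta^2}\Id$. Therefore, uniformly in $z$ as $n\to\infty$,
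\[ n\nabla^2V(z)\geq\Big(\frac1{1+\delta^2}-o(1)\Big)\Id,\qquad h(z)=\delta^2n\lambda+o(\sqrt n). \]
This proves the first assertion. By \eqref{eq:hess} we then have $0\leq\nabla h\leq\Id$, which proves the second.

If $z\in n\Omega$, the choice of $M$ gives $\Lambda_\rho(\lambda)\geq\ip\lambda{z/n}-\kappa|\lambda|-M$. By convexity, $\ip\lambda{\nabla\Lambda_\rho(\lambda)}\geq\Lambda_\rho(\lambda)$. Taking the scalar product of the equation defining $\lambda$ with $\lambda$, we obtain $\delta^2|\lambda|^2\leq\kappa|\lambda|+M$. Hence $\delta^2|\lambda|\leq\kappa+\delta\sqrt M=2\kappa$, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $\Omega$ be the convex hull of $\supp\rho$. Letting $\lambda$ tend to infinity within one block, we see from $\Lambda_\mu\leq\Lambda_\nu$ that $\mu$ is supported in $\Omega^d$. The case $\rho=\delta_0$ is then trivial. Otherwise, after restricting to a subspace and rescaling, we may assume that the covariance $\Sigma$ of $\rho$ is invertible and that $\Omega$ has diameter at most $1$. Then $\nu$ is $1$-regular and $\Omega$ lies in the unit ball.

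Let $Y$ have law $\rho$ and let $\zeta$ be uniform on $\{-1,1\}^p$. For small $c=c(\rho)>0$, the density $1+c\ip\zeta{\Sigma^{-1}Y}$ with respect to the product law defines a coupling with $\E[Y|\zeta]=c\zeta$. Taking products and convolutions,
\begin{equation}\label{eq:signs}
cB_n\cx W_n .
\end{equation}

(a) Let $0<\kappa\leq1$ and take $\delta$ from Lemma \ref{lem:smooth}. Below, $n$ is large in terms of $\rho$ and $\kappa$ only. Put $\Gamma=\delta\sqrt nG$ and $Z=W_n+\Gamma$, with independent terms. Fix $\pi$ and $r\in K(S_n)$. Each block $r_{a,i}\in\R^p$ belongs to $n\Omega$, and $r\in K(Z)$ by Theorem \ref{th2}.

The $d$ blocks of $Z$ are independent. Lemmas \ref{lem:smooth} and \ref{lem:conc} therefore provide a coupling with $\E[Z|\ba]=r_\ba$ and $\Cov(Z|\ba)\leq3n\Id$. Draw $(W_n,\Gamma)$ given $Z$ independently of $\ba$, and put $e_a=\E[\Gamma|\ba=a]$. Then
\[ r-e\in K(W_n),\qquad e\in\delta\sqrt n\,K(G). \]
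By independence of the blocks, $\E[\Gamma_i|Z]=h(Z_i)$. Since $h$ is $1$-Lipschitz,
\[ |e_{a,i}|\leq|h(r_{a,i})|+\E\big[|Z_i-r_{a,i}|\,\big|\,\ba=a\big]\leq3\kappa n+\sqrt{3pn}\leq4\kappa n . \]
As $\delta\leq\kappa$, Lemma \ref{lem:BL} applies to $e/(4\kappa)$. With \eqref{eq:signs} it gives $e\in(C\kappa/c)K(W_n)$. By convexity, $r\in(1+C\kappa/c)K(W_n)$. Choose $\kappa$ with $C\kappa/c\leq\e$ and apply Lemma \ref{lem:K}.

(b) Fix an integer $q>2/\e$. The function $\Lambda_\rho(\lambda)$ lies between two positive multiples of $\min(|\lambda|^2,|\lambda|)$, so $\Lambda_\rho(2\lambda)/\Lambda_\rho(\lambda)$ is bounded. For $0<\eta<1$, convexity gives $\Lambda_\rho((1+\eta)\lambda)\leq(1-\eta)\Lambda_\rho(\lambda)+\eta\Lambda_\rho(2\lambda)$. Hence, for some $\eta=\eta(\rho,q)>0$,
\[ q\Lambda_\rho((1+\eta)\lambda)\leq(q+1)\Lambda_\rho(\lambda)\quad\text{for all }\lambda. \]
We may thus apply (a) with $\rho^{*(q+1)}$, $\eta$ and the law of $(1+\eta)S_q$ in place of $\rho$, $\e$ and $\mu$. The dilations cancel, and we obtain $S_{qm}\cx W_{(q+1)m}$ for $m$ large in terms of $\rho$ and $\e$. Take $m=\lceil n/q\rceil$. Then $S_n\cx S_{qm}$, and $(q+1)m\leq(1+\e)n$ for large $n$.
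\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The lower bound is Lemma \ref{lem:easy}. Fix an integer $q$ and put $q'=\lfloor qr\rfloor+1$, which takes finitely many values for $r\leq r_0$. Theorem \ref{th1}(b), applied to $\mu^{*q}$ and $\rho^{*q'}$ with slack $1/q$, gives $m_n\leq q'\lceil(1+1/q)\lceil n/q\rceil\rceil$ for large $n$. This is at most $(r+\e)n$ if $q$ is large in terms of $r_0,\e$, and $n$ is large in terms of $\rho,r_0,\e$.
\end{proof}

\section{Infinite dimensional catalysis}\label{sec:inf}

We now consider probability measures on $(\R^p)^\N$, with the topology of weak convergence of finite-dimensional marginals. Such a measure is \emph{bounded} if it is supported in $\Omega^\N$ for some compact set $\Omega\subset\R^p$. For bounded measures, $\mu\cx\nu$ means that the relation holds for all finite-dimensional marginals. Following \cite{an}, we define the multiple-copy and catalytic sets
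\begin{align*}
M(\nu)&=\{\mu\text{ bounded}:\ \mu^{*n}\cx\nu^{*n}\text{ for some }n\geq1\},\\
T(\nu)&=\{\mu\text{ bounded}:\ \mu*\chi\cx\nu*\chi\text{ for some bounded }\chi\}.
\end{align*}
A single $n$, or a single catalyst $\chi$, must serve all marginals.

\begin{theo}\label{th3}
Let $\rho$ be centered and compactly supported, and let $\nu=\rho^{\otimes\N}$. Then
\[ \overline{M(\nu)}=\overline{T(\nu)}=\{\mu:\ \Lambda_\mu(\lambda)\leq\Lambda_\nu(\lambda)\text{ for all finitely supported }\lambda\}. \]
Moreover, for each $\e>0$ there is one integer $n$ such that $S_n\cx(1+\e)W_n$ for every $\mu$ in this set.
\end{theo}

\begin{proof}
Call the right side $\mathcal L$. If $\mu^{*n}\cx\nu^{*n}$, use the catalyst $\chi=\frac1n\sum_{j=0}^{n-1}\mu^{*j}*\nu^{*(n-1-j)}$ of \cite{dfly,an}. It satisfies $\nu*\chi-\mu*\chi=(\nu^{*n}-\mu^{*n})/n$, so $M(\nu)\subset T(\nu)$. Testing on exponentials and cancelling $\Lambda_\chi$ gives $T(\nu)\subset\mathcal L$. The set $\mathcal L$ is closed, because $\mu\mapsto\Lambda_\mu(\lambda)$ is lower semicontinuous.

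Conversely, every $\mu\in\mathcal L$ is bounded, as in the proof of Theorem \ref{th1}. Part (a) of that theorem applies to all its marginals with the same $n=N(\rho,\e)$. Thus the image of $\mu$ under $x\mapsto x/(1+\e)$ belongs to $M(\nu)$, and it converges to $\mu$ as $\e\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{an} G. Aubrun and I. Nechita, \emph{Stochastic domination for iterated convolutions and catalytic majorization}, arXiv:0707.0211.
\bibitem{bm} J. Barbier and N. Macris, \emph{The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference}, Probab. Theory Related Fields 174 (2019).
\bibitem{bl} W. Bednorz and R. Lata\l a, \emph{On the boundedness of Bernoulli processes}, Ann. of Math. 180 (2014).
\bibitem{dfly} R. Duan, Y. Feng, X. Li and M. Ying, \emph{Multiple-copy entanglement transformation and entanglement catalysis}, arXiv:quant-ph/0404148.
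\bibitem{ffht} M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel, \emph{Matrix majorization in large samples}, arXiv:2301.07353.
\bibitem{fritz} T. Fritz, \emph{The asymptotic comparison of random walks on topological abelian groups}, arXiv:2004.13655.
\bibitem{gt} F. Guerra and F. L. Toninelli, \emph{The thermodynamic limit in mean field spin glass models}, Comm. Math. Phys. 230 (2002).
\bibitem{vh} R. van Handel, \emph{On the subgaussian comparison theorem}, arXiv:2512.18588.
\bibitem{hww} X. Hu, H. Wang and X. Wu, \emph{Majorizing measures for canonical processes with log-concave tails}, arXiv:2609.13959.
\bibitem{hst} D. M. Hua, A. Song and S. Tudose, \emph{On Talagrand's convexity conjecture}, arXiv:2605.10908.
\bibitem{jensen} A. K. Jensen, \emph{Asymptotic majorization of finite probability distributions}, arXiv:1808.05157.
\bibitem{liu} J. Liu, \emph{Simple and sharp generalization bounds via lifting}, arXiv:2508.18682.
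\bibitem{maurey} B. Maurey, \emph{Some deviation inequalities}, Geom. Funct. Anal. 1 (1991), 188--197.
\bibitem{mpst} X. Mu, L. Pomatto, P. Strack and O. Tamuz, \emph{From Blackwell dominance in large samples to R\'enyi divergences and back again}, Econometrica 89 (2021).
\bibitem{st} A. Song and M. Talagrand, \emph{A very short proof of the subgaussian convex-order comparison theorem}, arXiv:2610.07876.
\bibitem{strassen} V. Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist. 36 (1965), 423--439.
\bibitem{tal} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. 159 (1987), 99--149.
\bibitem{zhang} Y. Zhang, \emph{Sharp one-dimensional sub-Gaussian comparison in convex order}, arXiv:2604.26819.
\bibitem{rad} \emph{Weak domination and convex order for Rademacher series}, arXiv:2612.36381.
\end{thebibliography}

\end{document}
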